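# Minimax Limits of Robust Estimation of a Constant Effect in the Stepped Wedge Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for stepped wedge designs remain consistent when time trends and covariances are misspecified, but consistency does not say what precision can be guaranteed. We determine this precision for a constant additive effect with $N$ independent clusters and $T$ periods. Cluster-specific trends and dependence within clusters are restricted only by a bound $\sigma^p$ on the $p$th moment of deviations from the average trend. For the standard design and each fixed $2\le p<\infty$, the minimax mean squared error is asymptotic to $\pi^2\sigma^2/(\gamma_p^2N\log^2T)$ as $T\to\infty$, where $\gamma_p$ is the $L^p$ norm of a standard normal variable. No other allocation improves this constant. For bounded deviations, its order is $\sigma^2/(N\log^3T)$. When $p=2$, the semiparametric estimator of Xia et al. (2025), with an explicit working covariance, is minimax within a factor $N/(N-1)$. When $p>2$, it misses the limit with every working covariance common to the clusters, including the true one, and for bounded deviations it loses a factor of order at least $\log T$. With a prespecified exchangeable or exponential-decay working covariance, its worst-case risk is at least a constant times $\sigma^2/N$ for every $T$.

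## 1 Introduction

In a stepped wedge design (SWD), clusters move from control to intervention at randomized times (Hussey and Hughes, 2007). When errors are independent apart from a cluster intercept, comparisons within clusters give a variance of order $1/(NT)$. This gain depends on the model. A cluster with its own trend, or with persistent serial dependence, can show a change that resembles an intervention effect.

Randomization protects against the resulting bias. Hughes et al. (2020) use within-period comparisons for this purpose. Xia et al. (2025) embed that estimator in a family indexed by a working trend and a working covariance. They prove consistency under misspecification of both, and semiparametric efficiency when both are correct. Roth and Sant'Anna (2023) optimize within a class of linear adjustments, and Lyu and Wang (2026) combine several working correlations. Basse et al. (2019) derive minimax allocations for specified estimators, and Chen (2026) studies randomization $p$-values against fixed alternatives in long series. These results do not identify the best precision that an arbitrary estimator can guarantee when trends and dependence are unknown.

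In this paper, we find that limit for a constant additive effect. We prove a finite-sample lower bound for all estimators and allocations. We then construct nonlinear estimators that attain it asymptotically in the standard design, including the constant, under each finite moment bound of order $p>2$. For bounded deviations we obtain the exact order. Finally, we locate the family of Xia et al. relative to these limits. It contains an essentially minimax estimator under a variance bound, but it can be strictly improved under every higher moment bound.

The closest mathematical results concern private release of running counts, which involves the same triangular matrix as an SWD. Our variance-bound calculation adapts the singular value bounds of Li and Miklau (2013) and Henzinger et al. (2023). Our least favourable laws use a factorization of Mathias (1993) and the tree construction of Dwork et al. (2010) and Chan et al. (2011). Our estimator for bounded deviations uses the telescoping of block maxima, and the comparison of alternate grandchildren, from Bairaktari et al. (2026); see also Harrison and Leeman (2026). For fixed $p$, Liu et al. (2024) determine the order of the $p$th-moment counting error, without a sharp constant. Our main new ingredient is a concave function of the local outcome distribution, built from the heat equation, which yields the constant $\gamma_p$.

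Section 2 states the results and Section 3 evaluates exact risks for short trials. All proofs are in the Supplementary Materials.

## 2 Method

### 2.1 Additive Effect Model

Consider $N\ge2$ clusters and $T\ge3$ periods. Let $x_r\in\{0,1\}^T$ have entries $\mathbf I(t\ge r)$. Cluster $i$ crosses over at $R_i\in\{2,\dots,T\}$ and has treatment vector $X_i=x_{R_i}$. In a *permutation design*, $(R_1,\dots,R_N)$ is a uniformly random arrangement of a fixed list with at least two distinct values. In the *standard design*, each of the $S=T-1$ values occurs $n\ge1$ times, so $N=nS$.

The vector of cluster-period outcomes is
$$
Y_i=\mu+\delta X_i+e_i, \tag{1}
$$
where $\mu\in\mathbb R^T$ and $\delta\in\mathbb R$ are unrestricted. The vectors $e_i$ are independent of each other and of the assignment. They satisfy $\sum_iEe_i=0$, which makes $\mu$ the average control trend. Their means and distributions may differ across clusters, and their coordinates may be arbitrarily dependent.

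For $2\le p<\infty$, let $\mathcal P_p$ be the class of models (1) with
$$
T^{-1}\sum_{t=1}^TE|e_{it}|^p\le\sigma^p\qquad(i=1,\dots,N).
$$
Let $\mathcal P_\infty$ be the class with $|e_{it}|\le\sigma$. The minimax risk is
$$
\mathcal R_p=\inf_{\hat\delta}\sup_{\mathcal P_p}E(\hat\delta-\delta)^2,
$$
where $\hat\delta$ ranges over all estimators based on the outcomes and crossover times.

Model (1) is a submodel of the instantaneous treatment effect model of Xia et al., which restricts only means. It covers the cluster-period means in both of their simulation settings. Our lower bounds therefore apply to their larger model as well. Our upper bounds use the assumption that treatment shifts the outcome by $\delta$. Some such assumption is needed, since independent normal cluster effects with variance $\tau^2$ force a minimax risk of at least $\tau^2/N$ for every $T$.

### 2.2 Minimax Theory and Estimation

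For a standard normal $Z$, define
$$
\gamma_p=(E|Z|^p)^{1/p},\qquad 
\ell_T=\frac1{2T}\sum_{l=1}^T\csc\frac{(2l-1)\pi}{2T}=\frac{\log T}{\pi}+O(1).
$$

**Theorem 1.** *Under model (1), for every distribution of the crossover times,*
$$
\mathcal R_p\ge\frac{\sigma^2}{\gamma_p^2N\ell_T^2}\quad(2\le p<\infty),\qquad 
\mathcal R_\infty\ge\frac{\sigma^2}{\pi^2N(1+\log_2T)^3}.
$$

Our main result shows that both bounds are attained, the first with its constant.

**Theorem 2.** *Consider model (1) and the standard design.*

*(a) For each fixed $2\le p<\infty$, as $T\to\infty$ and uniformly in $n\ge1$,*
$$
\mathcal R_p=\{1+o(1)\}\frac{\pi^2\sigma^2}{\gamma_p^2N\log^2T}.
$$

*(b) There is an absolute constant $c$ such that $\mathcal R_\infty\le c\sigma^2/(N\log^3T)$ for all $T\ge3$ and $n\ge1$.*

Thus the guaranteed information per cluster grows without limit as steps are added, with no smoothness or mixing condition. For finite $p$, equal allocation is asymptotically minimax among all allocations. Moreover, a Gaussian law is asymptotically least favourable for every finite $p\ge2$. In the ordinary location problem, by contrast, the normal law minimizes Fisher information under a $p$th moment bound only when $p=2$.

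The estimators divide time into nested blocks. A crossover produces a shift of size $\delta$ at every one of about $\log T$ scales, whereas a fixed control trajectory has a limited amount of variation to spread over those scales. For finite $p>2$, we compare sub-blocks using a score adapted to the outcome distribution in their parent block. For bounded deviations, we compare sub-block maxima and combine the comparisons with the score of Huber (1964). Sections S3 and S4 give the constructions.

### 2.3 Choice of Working Covariance

In a permutation design, the quantities
$$
\bar x=N^{-1}\sum_iX_i,\qquad C=N^{-1}\sum_i(X_i-\bar x)(X_i-\bar x)^\top
$$
are nonrandom. With a common working trend and a common positive definite working covariance $V=W^{-1}$, the estimator of Xia et al. is
$$
\tilde\delta_W=\frac{\sum_i(X_i-\bar x)^\top WY_i}{N\operatorname{tr}(WC)}. \tag{2}
$$
The working trend cancels. The choice $W=I$ gives the estimator of Hughes et al. Let $V_*$ equal $C^{1/2}$ on the range of $C$ and the identity on its null space.

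**Theorem 3.** *Under model (1) and any permutation design, $\tilde\delta_W$ is unbiased and*
$$
\sup_{\mathcal P_2}E(\tilde\delta_W-\delta)^2\le\frac{T\sigma^2\lambda_{\max}(WCW)}{(N-1)\{\operatorname{tr}(WC)\}^2}, \tag{3}
$$
*with equality when $N$ is even. Furthermore,*
$$
\frac{T\sigma^2}{N(\operatorname{tr}C^{1/2})^2}\le\mathcal R_2\le\frac{T\sigma^2}{(N-1)(\operatorname{tr}C^{1/2})^2},
$$
*and the working covariance $V_*$ achieves the upper bound.*

The matrix $V_*$ depends only on the design. With it, no estimator can reduce the worst-case risk over $\mathcal P_2$ by more than a fraction $1/N$. The next result shows that this conclusion requires both $p=2$ and an unconventional working covariance.

Say that $V$ has *order at most $k$* if, for every $t$, the block with rows $t,\dots,T$ and columns $1,\dots,t-1$ has rank at most $k$. Independence has order zero. Exchangeable, nested exchangeable and exponential-decay covariances have order at most one. A random intercept and slope give order at most two.

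**Theorem 4.** *Consider model (1) and any permutation design.*

*(a) Let $2<p\le\infty$ and $1/p+1/q=1$. There is a single law in $\mathcal P_p$, with identically distributed mean-zero $e_i$, under which*
$$
\operatorname{Var}(\tilde\delta_W)\ge\frac{\gamma_q^2\sigma^2}{N\ell_T^2}
$$
*for every fixed $W$, including the inverse of the true covariance.*

*(b) If $V=W^{-1}$ is prespecified and has order at most $k$, then*
$$
\sup_{\mathcal P_\infty}\operatorname{Var}(\tilde\delta_W)\ge\frac{\sigma^2}{2\pi(k+1)^2N}.
$$

At the law in (a), the efficiency bound of Xia et al. equals the variance of (2) with the true covariance. In the standard design, it asymptotically exceeds the *worst-case* risk in Theorem 2(a) by a factor of at least $(\gamma_p\gamma_q)^2$. This factor is greater than one for every $p>2$ by Hölder's inequality, is about $1.31$ at $p=4$, and tends to infinity with $p$. For bounded deviations, the ratio is at least a constant times $\log T$. This does not contradict their efficiency theorem, because a distributional shift carries information that a restriction on means does not.

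Part (b) shows that the familiar working covariances, when fixed in advance, cannot guarantee more than a constant gain per cluster from additional steps. Reaching the rate $1/(N\log^2T)$ requires $k$ to grow at least in proportion to $\log T$.

### 2.4 Cluster-Specific Trends and the Efficiency Bound

The efficient score of Xia et al. involves the true trend of each cluster. Not knowing these trends is costly even when the covariance is known.

**Corollary 1.** *In the standard design, let $Y_i=m_i+\delta X_i+\varepsilon_i$, where the $m_i$ are fixed and unknown with $|m_{it}|\le\sigma$, and the $\varepsilon_{it}$ are independent $N(0,\sigma^2)$. The efficiency bound of Xia et al. equals $6S\sigma^2/\{N(S^2-1)\}$ throughout this model. Every estimator has maximum risk at least $\sigma^2/\{\pi^2N(1+\log_2T)^3\}$.*

Hence every estimator misses that bound, for some trends, by a factor of order at least $T/\log^3T$, however many clusters are enrolled.

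## 3 Numerical Comparison

In the standard design, the nonzero eigenvalues of $C$ are
$$
\lambda_l=\bigl[4S\sin^2\{l\pi/(2S)\}\bigr]^{-1},\qquad l=1,\dots,S-1. \tag{4}
$$
Table 1 evaluates (3) from these eigenvalues. No simulation is involved.

**Table 1.** Worst-case risk over $\mathcal P_2$, in units of $\sigma^2/(N-1)$. The last row divides the variance using $V_*$ by the variance using $I$ when the errors are independent and identically distributed.

| | $T=5$ | $T=9$ | $T=13$ | $T=17$ |
|---|---|---|---|---|
| Working independence | 5.46 | 4.29 | 4.03 | 3.92 |
| Working covariance $V_*$ | 3.06 | 1.42 | 1.02 | 0.84 |
| Variance ratio under independence | 1.15 | 1.45 | 1.71 | 1.96 |

The first row tends to $36/\pi^2$ and the second to zero. With five periods, $V_*$ lowers the worst-case risk by 44% relative to working independence. It raises the variance by 15% when independence is correct.

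## 4 Discussion

For a constant additive effect, randomizing the crossover time guarantees information per cluster of order $\log^2T$ under a finite moment bound, and of order $\log^3T$ under boundedness. These are the limits for any improvement of robust stepped wedge estimation over these classes.

The linear estimator in Theorem 3 can be used directly. The nonlinear estimators use $\sigma$ and are built to establish the limits, and we make no claim about their performance in short trials. We have not determined the constant for bounded deviations. Theorem 4 does not cover cluster-specific or data-dependent weights, although Theorem 1 does. Effects that vary with exposure time require a separate analysis.

## Supplementary Materials

### S1 Proofs of Theorem 1 and Corollary 1

*Finite $p$.* Let $Q$ be the $T\times T$ matrix with columns $2x_r-\mathbf 1$, $r=1,\dots,T$. Let $P$ be the orthogonal map $(z_1,\dots,z_T)\mapsto(-z_T,z_1,\dots,z_{T-1})$. Then $Q=\sum_{d=0}^{T-1}P^d$. Hence $Q$ is normal, with eigenvalues $2/(1-\omega)$ for $\omega^T=-1$.

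The positive definite matrix $|Q|=(QQ^\top)^{1/2}$ commutes with $P$, so its diagonal is constant. That constant is the mean singular value, $2\ell_T$. Therefore $\Sigma=|Q|/(2\ell_T)$ is a correlation matrix and $Q^\top\Sigma^{-1}Q=2\ell_T|Q|$. In particular,
$$
(x_r-\tfrac12\mathbf 1)^\top\Sigma^{-1}(x_r-\tfrac12\mathbf 1)=\ell_T^2\quad\text{for every }r. \tag{5}
$$

Take $e_i\sim N(0,\sigma^2\gamma_p^{-2}\Sigma)$ and $\mu=-\delta\mathbf 1/2$. This one-parameter family lies in $\mathcal P_p$. Given any assignment, it has a sufficient statistic distributed as $N\{\delta,\sigma^2/(\gamma_p^2N\ell_T^2)\}$. The minimax risk for a normal mean equals the variance, which proves the first bound.

*Bounded deviations.* Put $L=1+\lfloor\log_2T\rfloor$. Number the periods backwards, and consider all intervals $\{m2^k+1,\dots,(m+1)2^k\}$ contained in $\{1,\dots,T\}$. Each period lies in at most $L$ of them. By binary expansion, the support of $x_r$ is the disjoint union of a collection $\mathcal D_r$ of at most $L$ of them.

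Let $\xi_{iI}$ be independent with density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$, where $a=\sigma/L$. This density has Fisher information $\pi^2/a^2$ for location. Set $\mu=0$ and $e_{it}=\sum_{I\ni t}\xi_{iI}$, so that $|e_{it}|\le\sigma$.

The outcomes are functions of the variables $\xi_{iI}+\delta\,\mathbf I(I\in\mathcal D_{R_i})$. Together with the assignment, these have information at most $\pi^2NL^3/\sigma^2$ about $\delta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the data information and the prior information. A cosine-squared prior of width tending to infinity gives the second bound.

*Corollary 1.* Use the law of $e_i$ just constructed as a prior for $m_i$. Adding independent noise cannot lower the Bayes risk, so the same bound holds. The efficient score of Xia et al. is $\sigma^{-2}\sum_i(X_i-\bar x)^\top\varepsilon_i$. Its variance is $N\operatorname{tr}C/\sigma^2$, and $\operatorname{tr}C=\sum_{s=1}^{S-1}(s/S)(1-s/S)=(S^2-1)/(6S)$. ∎

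### S2 Permutation Bounds and Proof of Theorem 3

**Lemma 1.** *Let $(R_1,\dots,R_N)$ be a uniformly random arrangement of a fixed list, and let $E_r$ denote the average over that list.*

*(a) If $g_i$ are fixed functions with $E_rg_i=0$, then*
$$
E\Bigl\{\sum_ig_i(R_i)\Bigr\}^2=\frac N{N-1}\sum_iE_rg_i^2-\frac1{N-1}E_r\Bigl(\sum_ig_i\Bigr)^2.
$$

*(b) Let $g_i$ be independent random functions, independent of the arrangement, with $|g_i|\le B$. Then $N^{-1}\sum_ig_i(R_i)$ differs from its mean by $u$ or more with probability at most $2\exp\{-Nu^2/(32B^2)\}$.*

*(c) Let $\xi_1,\dots,\xi_N$ be independent with $\sum_iE\xi_i=0$. Their average $\bar\xi$ over an independent, uniformly chosen subset of size $m$ satisfies $E|\bar\xi|^p\le c_pm^{-p/2}N^{-1}\sum_iE|\xi_i|^p$ for $p\ge2$.*

*Proof.* For (a), use $E\{g_i(R_i)g_{i'}(R_{i'})\}=-E_r(g_ig_{i'})/(N-1)$ for $i\ne i'$.

For (b), reveal the pairs $(R_i,g_i)$ in order. Two possible values of the next pair can be coupled by a transposition so that at most two summands differ. The martingale increments are thus at most $4B/N$, and Azuma's inequality applies.

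For (c), the Marcinkiewicz–Zygmund inequality bounds the $p$th absolute moment of an average of $m$ independent centred variables by $c_pm^{-p/2}$ times their average $p$th absolute moment. Apply it to $\xi_i-E\xi_i$ given the subset. It also bounds the sampled average of the numbers $E\xi_i$, because sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). ∎

*Proof of Theorem 3.* The error of (2) is $\sum_ig_i(R_i)/\{N\operatorname{tr}(WC)\}$, where $g_i(r)=(x_r-\bar x)^\top We_i$. Given the $e_i$, we have $E_rg_i=0$ and $E_rg_i^2=e_i^\top WCWe_i$. Lemma 1(a) gives (3). For even $N$, equality holds when $e_i=\pm\sigma\sqrt T\,u$, with equally many of each sign and $u$ a leading unit eigenvector of $WCW$.

For $W=V_*^{-1}$, the matrix $WCW$ is a projection and $\operatorname{tr}(WC)=\operatorname{tr}C^{1/2}$. This gives the upper bound on $\mathcal R_2$.

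For the lower bound, take $\mu=-\delta\bar x$ and $e_i\sim N(0,\Omega)$, with $\Omega=T\sigma^2C^{1/2}/\operatorname{tr}C^{1/2}$. Each $X_i-\bar x$ lies in the range of $\Omega$. This is therefore a normal mean problem with information $N\operatorname{tr}(\Omega^+C)=N(\operatorname{tr}C^{1/2})^2/(T\sigma^2)$, where $\Omega^+$ is the pseudoinverse. ∎

In the standard design, the nonzero block of $C$ has entries $\min(s,s')/S-ss'/S^2$ for $1\le s,s'<S$. Its inverse is $S$ times the tridiagonal matrix with entries $(-1,2,-1)$, which gives (4). Hence $\operatorname{tr}C^{1/2}=\sqrt S\{\pi^{-1}\log S+O(1)\}$. This proves Theorem 2(a) for $p=2$.

### S3 Proof of Theorem 2(a) for $p>2$

By Theorem 1, only the upper bound is needed. Rescale so that $\sigma=1$, fix $0<\epsilon<1/10$, and put
$$
v=\gamma_p^{-2}\le1,\qquad \rho^*(x)=v\{1-2/p+(2/p)|x|^p\}.
$$
We control a martingale's quadratic variation by a concave potential, following the general method of Burkholder (1984).

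#### S3.1 The potential

**Lemma 2.** *There are a bounded smooth map $f:\mathbb R\to\mathbb R^d$ with $f'=Df$ for a constant matrix $D$, a smooth concave function $\Phi$ on $\mathbb R^d$, and a smooth map $\beta:\mathbb R^d\to\mathbb R^d$ with the following properties. For all $M,z\in\mathbb R^d$,*
$$
\{\beta(M)^\top z\}^2\le-\tfrac12z^\top\nabla^2\Phi(M)z. \tag{6}
$$
*If $M=\int f\,d\nu$ for a probability measure $\nu$ with finite $p$th moment, then*
$$
-\epsilon\le\Phi(M)\le\int\rho^*d\nu+\epsilon, \tag{7}
$$
$$
\beta(M)^\top DM\ge1-\epsilon-\epsilon\int|x|^pd\nu. \tag{8}
$$

*Proof. Step 1: a trigonometric minorant.* By convexity,
$$
\Delta(\tau):=E\rho^*(\sqrt\tau Z)-\tau=v\{1-2/p+(2/p)(\tau/v)^{p/2}-\tau/v\}\ge0.
$$
Since $p>2$, we can choose $\tau_1\ge1$ with $\Delta(\tau_1)\ge1/\epsilon+2$. We claim that some trigonometric polynomial $\rho\le\rho^*$ satisfies
$$
E\rho(x+\sqrt\tau Z)-\tau\ge\Delta(\tau)-\epsilon\qquad(x\in\mathbb R,\ 0\le\tau\le\tau_1). \tag{9}
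$$

Let $\rho_K(x)=\rho^*\{\operatorname{dist}(x,2K\mathbb Z)\}$. This function is continuous, periodic and at most $\rho^*$. For $|y|\le3K/2$, we have $\operatorname{dist}(y,2K\mathbb Z)\ge\min(|y|,K/2)$. Also, $|x+\sqrt\tau Z|$ is stochastically larger than $|\sqrt\tau Z|$. Thus, for $|x|\le K$ and hence for all $x$,
$$
E\rho_K(x+\sqrt\tau Z)\ge E\rho^*\{\min(|\sqrt\tau Z|,K/2)\}-\rho^*(K/2)\Pr(\sqrt{\tau_1}|Z|>K/2).
$$
As $K\to\infty$, the right side tends to $E\rho^*(\sqrt\tau Z)$ uniformly in $\tau\le\tau_1$. Fix $K$ so that the difference is at most $\epsilon/2$. The Weierstrass theorem provides a trigonometric polynomial of period $2K$ with $\rho_K-\epsilon/2\le\rho\le\rho_K$. This proves (9).

*Step 2: definition of $\Phi$.* Let $f$ list the constant $1$ and the functions $\cos(l\pi x/K)$ and $\sin(l\pi x/K)$, up to the degree of $\rho$. Then $f'=Df$, and
$$
E\rho(x-c+\sqrt\tau Z)-\tau=\varphi(c,\tau)^\top f(x)
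$$
for a smooth $\varphi$ that is $2K$-periodic in $c$. Write $F_M=\varphi^\top M$. Let $\omega$ be the uniform probability measure on $[-K,K]\times[0,\tau_1]$, and define
$$
\Phi(M)=-\eta\log\int e^{-F_M/\eta}d\omega,\qquad d\omega_M=e^{\{\Phi(M)-F_M\}/\eta}d\omega .
$$
Differentiation gives
$$
H(M):=-\tfrac12\nabla^2\Phi(M)=\operatorname{Cov}_{\omega_M}(\varphi)/(2\eta),
$$
so $\Phi$ is concave.

For $M=\int f\,d\nu$, the functions $F_M$ have a common Lipschitz constant. We may therefore fix $0<\eta\le\epsilon$ so small that $\min F_M\le\Phi(M)\le\min F_M+\epsilon$ for all such $M$. By (9), $\min F_M\ge-\epsilon$. Also $F_M(0,0)\le\int\rho^*d\nu$. This proves (7).

*Step 3: curvature under translation.* Put $\kappa(M)=(DM)^\top H(M)DM\ge0$. For $M=\int f\,d\nu$, we have
$$
\varphi^\top DM=-\partial_cF_M,\qquad \partial_\tau F_M=\tfrac12\partial_c^2F_M-1.
$$
Integration by parts in the periodic variable $c$ gives $E_{\omega_M}\partial_cF_M=0$ and $E_{\omega_M}(\partial_cF_M)^2=\eta E_{\omega_M}\partial_c^2F_M$. Consequently,
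$$
\kappa(M)=1+E_{\omega_M}\partial_\tau F_M
=1+\frac{\eta}{2K\tau_1}\int_{-K}^K\Bigl[e^{\{\Phi(M)-F_M(c,0)\}/\eta}-e^{\{\Phi(M)-F_M(c,\tau_1)\}/\eta}\Bigr]dc .
$$
Suppose that $\int|x|^pd\nu\le1/\epsilon$. Then (7) and (9) give $\Phi(M)\le1/\epsilon+\epsilon\le F_M(c,\tau_1)$ for every $c$. Hence $\kappa(M)\ge1-\eta/\tau_1\ge1-\epsilon$.

*Step 4: definition of $\beta$.* Set
$$
\beta(M)=\{\epsilon+\kappa(M)\}^{-1/2}H(M)DM.
$$
The Cauchy–Schwarz inequality for the form $H(M)$ gives (6). The quantity $\beta(M)^\top DM=\kappa/(\epsilon+\kappa)^{1/2}$ is nonnegative, and is at least $1-\epsilon$ when $\kappa\ge1-\epsilon$. This proves (8) when $\int|x|^pd\nu\le1/\epsilon$. Otherwise the right side of (8) is negative. ∎

#### S3.2 An estimating function for one trajectory

Fix an integer $b\ge3$. Define a $b\times b$ matrix $a$ by $a_{jj}=0$ and
$$
a_{jj'}=\Lambda_b^{-1}\cot\frac{\pi(j'-j)}b\quad(j'\neq j),\qquad 
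\Lambda_b=\sum_{m=1}^{b-1}\Bigl(1-\frac mb\Bigr)\cot\frac{\pi m}b .
$$
Pairing $m$ with $b-m$ shows that $\Lambda_b>0$ and $\Lambda_b=(b/\pi)\log b+O(b)$. The matrix is circulant and antisymmetric, so its row and column sums vanish. The classical identity $\sum_{m=1}^{b-1}\cot(\pi m/b)\sin(2\pi lm/b)=b-2l$, valid for $0<l<b$, gives its eigenvalues. Therefore
$$
\|a\|\le b/\Lambda_b,\qquad b^{-1}\sum_j\sum_{j'>j}a_{jj'}=1. \tag{10}
$$

Let $\mathcal M$ be the closed convex hull of $f(\mathbb R)$, which is compact. For $M,M'\in\mathcal M$ and $z=M'-M$, put
$$
B(M,M')=\Phi(M)+\nabla\Phi(M)^\top z-\Phi(M')\ge0.
$$
Taylor's theorem gives $B(M,M')\ge z^\top H(M)z-c_0\|z\|^3$ for a constant $c_0$. Choose $s>0$ with $c_0s\sup\|f\|^2\le\epsilon$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one near zero, and zero for $\|z\|\ge s$. Define
$$
g(M,M')=\chi(z)\,\beta(M)^\top z .
$$
Using (6) when $\|z\|<s$, and $B\ge0$ otherwise, we obtain
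$$
g(M,M')^2\le B(M,M')+c_0s\|z\|^2. \tag{11}
$$

Consider a window of $wb^L$ consecutive periods. Split it into $b$ equal consecutive blocks, and repeat to depth $L$. Write $I^1,\dots,I^b$ for the children of a block $I$, in time order. For a period $r$, let $I_k$ be the depth-$k$ block containing $r$, and define $j_k$ by $I_{k+1}=I_k^{j_k}$. For a trajectory $y$ on the window, let $M_I=|I|^{-1}\sum_{t\in I}f(y_t)$, and set
$$
G(y,r)=\frac1L\sum_{k=0}^{L-1}\sum_{j'=1}^ba_{j_kj'}\,g\bigl(M_{I_k},M_{I_k^{j'}}\bigr). \tag{12}
$$

Write $\dot G(y,r)$ for the derivative of $G(y+hx_r,r)$ at $h=0$. In the rest of this section, $E_r$ averages over the window, $\|y\|_p^p$ is the window average of $|y_t|^p$, and implied constants depend only on $p$, $\epsilon$ and $b$.

**Lemma 3.** *The first two derivatives of $h\mapsto G(y+hx_r,r)$ are uniformly $O(1)$. For every fixed $y$, $E_rG(y,r)=0$ and*
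$$
E_rG(y,r)^2\le\frac{b^2}{\Lambda_b^2L^2}\Bigl[v\bigl\{1-\tfrac2p+\tfrac2p\|y\|_p^p\bigr\}+3\epsilon\Bigr], \tag{13}
$$
$$
E_r\dot G(y,r)\ge1-\epsilon-\epsilon\|y\|_p^p-O(L^{-1/2}). \tag{14}
$$

*Proof.* The derivative bounds hold because $f$ has bounded derivatives, $g$ is smooth on the compact set $\mathcal M^2$, and (12) is an average over levels.

For uniform $r$, the sequence $M_{I_k}$ is a martingale. Its increments $z_k=M_{I_{k+1}}-M_{I_k}$ satisfy
$$
\sum_kE_r\|z_k\|^2\le\sup\|f\|^2. \tag{15}
$$
Given $I_k$, the index $j_k$ is uniform. Since the column sums of $a$ vanish, the level terms in (12) are martingale differences. Thus $E_rG=0$, and (10) gives
$$
E_rG^2\le\frac{b^2}{\Lambda_b^2L^2}\sum_kE_r\,g(M_{I_k},M_{I_{k+1}})^2 .
$$
The linear term in $B(M_{I_k},M_{I_{k+1}})$ has mean zero. By (11) and (15), the last sum is therefore at most $\Phi(M_{I_0})-E_r\Phi(M_{I_L})+\epsilon$. Applying (7) proves (13).

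For (14), fix a level and write $I=I_k$ and $j=j_k$. Under the perturbation $y+hx_r$, the derivative of $M_{I^{j'}}$ is $DM_{I^{j'}}$ for $j'>j$ and zero for $j'<j$. Child $j$ has weight $a_{jj}=0$, and the derivative $\dot M_I$ of $M_I$ is bounded.

The gradient of $g$ at $(M,M)$ is $(-\beta(M),\beta(M))$, and the gradient is Lipschitz on $\mathcal M^2$. The derivative of the level term is therefore
$$
\sum_{j'}a_{jj'}\,\beta(M_I)^\top\bigl\{\mathbf I(j'>j)DM_I-\dot M_I\bigr\}+O\Bigl(\sum_{j'}\|M_{I^{j'}}-M_I\|\Bigr).
$$
The term in $\dot M_I$ vanishes because the row sums are zero. By (10), averaging the rest of the main term over $j$ gives $\beta(M_I)^\top DM_I$. By (8), the mean of this quantity over $I$ is at least $1-\epsilon-\epsilon\|y\|_p^p$. The remainders contribute $O(L^{-1}\sum_kE_r\|z_k\|)$, which is $O(L^{-1/2})$ by (15). ∎

#### S3.3 The estimator and its risk

*Removing the common trend.* For large $S$, choose $L$ with $b^L\le S/\log S<b^{L+1}$. Put $w=\lfloor S/b^L\rfloor-1$ and $S'=wb^L$. Then $b^L\le S-S'<2b^L$, so $S'/S\to1$. Also $L\log b\sim\log T$.

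Use the window $\{2,\dots,S'+1\}$. Call the $N'=nS'$ clusters that cross over inside it *active*, and the others *reference* clusters. The latter are untreated throughout the window. Let $\bar Y$ and $\bar e$ be their averages. For an active cluster, on the window,
$$
Y_i-\bar Y=\delta X_i+y_i,\qquad y_i=e_i-\bar e .
$$
There are at least $S/(b\log S)$ reference clusters. Since $p>2$, Lemma 1(c) gives $E\|\bar e\|_p^p=O(1/T)$.

Let $\mathcal F$ record the identities and errors of the reference clusters. Given $\mathcal F$, the active errors are independent with their original laws. The active crossover times form an independent uniform arrangement, with $n$ in each period of the window. By Minkowski's inequality,
$$
E(\|y_i\|_p^p\mid\mathcal F)\le U:=\{(T/S')^{1/p}+\|\bar e\|_p\}^p,\qquad EU\to1,\qquad\Pr(U>2)=O(1/T). \tag{16}
$$

*A preliminary estimator.* Let $m=\lfloor S/3\rfloor$. During periods $m+1,\dots,T-m$, the first $m$ sequences are treated and the last $m$ are untreated. Let $\delta_0$ be the difference between the mean outcomes of these two groups over those periods. The average of $e_{it}$ over those periods has $p$th absolute moment at most $3$. By Lemma 1(c), the error $h=\delta_0-\delta$ satisfies
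$$
E|h|^p=O(N^{-p/2}). \tag{17}
$$

*The one-step estimator.* Define
$$
\Psi(\theta)=\frac1{N'}\sum_{i\text{ active}}G(Y_i-\bar Y-\theta X_i,R_i),\qquad\Gamma(\theta)=-\Psi'(\theta),
$$
$$
\hat\Gamma=\max\{\Gamma(\delta_0),1-5\epsilon\},\qquad\hat\delta=\delta_0+\Psi(\delta_0)/\hat\Gamma .
$$
Condition on $\mathcal F$ and all errors, and apply Lemma 1(a). With (13) and (16), this gives
$$
E\Psi(\delta)^2\le\frac{b^2\{v+3\epsilon+o(1)\}}{\Lambda_b^2L^2(N'-1)}. \tag{18}
$$

Next, $\Gamma(\delta)$ is the average of the bounded variables $\dot G(y_i,R_i)$. On $\{U\le2\}$, its mean given $\mathcal F$ is at least $1-3\epsilon-o(1)$, by (14). Lemma 1(b) and $N\ge T-1$ then give $\Pr\{\Gamma(\delta)<1-4\epsilon\}=O(1/T)$. Since $|\Gamma(\delta_0)-\Gamma(\delta)|=O(|h|)$, it follows from (17) that the event $\mathcal E=\{\hat\Gamma\ne\Gamma(\delta_0)\}$ has probability $O(1/T)$.

We have the identity
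$$
\hat\Gamma(\hat\delta-\delta)=\Psi(\delta)+\{\Psi(\delta_0)-\Psi(\delta)+h\Gamma(\delta_0)\}+h\{\hat\Gamma-\Gamma(\delta_0)\}.
$$
By the derivative bounds in Lemma 3, the last two terms are $O\{\min(|h|,h^2)\}$ and $O(|h|\mathbf I_{\mathcal E})$. With $p_0=\min(p,4)>2$, Hölder's inequality and (17) give
$$
E\min(h^2,h^4)\le E|h|^{p_0}=O(N^{-p_0/2}),\qquad E(h^2\mathbf I_{\mathcal E})=O(N^{-1}T^{-1+2/p}).
$$
Both are $o\{1/(N\log^2T)\}$, uniformly in $n$ and over $\mathcal P_p$. Combining these bounds with (18) yields
$$
\limsup_{T\to\infty}\ \sup_{n\ge1}\ N(\log T)^2\,\mathcal R_p\le\Bigl(\frac{b\log b}{\Lambda_b}\Bigr)^2\frac{v+3\epsilon}{(1-5\epsilon)^2}.
$$
The left side does not depend on $\epsilon$ or $b$. Letting $\epsilon\to0$ and $b\to\infty$ bounds it by $\pi^2v$. ∎

### S4 Proof of Theorem 2(b)

Take $\sigma=1$. For $S<8$, the claim follows from Theorem 3. Otherwise put $L=\lfloor\log_4(S/2)\rfloor\ge1$ and use the window $\{2,\dots,4^L+1\}$. Define active and reference clusters as in S3.3, so that $N'=n4^L\ge N/8$. Condition on all errors and on the active set. The trajectories $y_i=e_i-\bar e$ are then fixed, with $|y_{it}|\le2$.

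Split the window recursively into four blocks. For active cluster $i$ and level $k<L$, let $I_k$ be the block containing $R_i$, and let $j$ index the child containing $R_i$. Select children $(1,3)$ if $j$ is even and children $(2,4)$ if $j$ is odd. Let $D_{ik}$ be the maximum of $Y_i-\bar Y$ on the later selected child minus its maximum on the earlier one. Treatment is constant on each selected child, so
$$
D_{ik}=c_{ik}+\delta A_{ik},\qquad A_{ik}=\mathbf I(j\in\{2,3\}),
$$
where $c_{ik}$ is the corresponding difference for $y_i$. Given $I_k$ and the parity of $j$, the number $c_{ik}$ is fixed and $A_{ik}$ is a fair coin.

Write $u_I=\max_{t\in I}y_{it}$. Then $|c_{ik}|\le\sum_{j'=1}^4(u_{I_k}-u_{I_k^{j'}})$, and telescoping gives
$$
\sum_kE|c_{ik}|\le4\sum_kE(u_{I_k}-u_{I_{k+1}})\le16.
$$
Put $s=64/L$. Markov's inequality gives $\sum_k\Pr(|c_{ik}|>s/2)\le L/2$. Hence
$$
\Gamma=\frac1{N'L}\sum_{i,k}A_{ik}\,\mathbf I(|c_{ik}|\le s/2)
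$$
has mean at least $1/4$.

Let $\psi$ truncate its argument to $[-s,s]$, and define
$$
\Psi(\theta)=\frac1{N'L}\sum_{i,k}(2A_{ik}-1)\,\psi(D_{ik}-\theta A_{ik}).
$$
This function is continuous and nonincreasing. Exactly half of the $A_{ik}$ equal one, so $\Psi$ has a root in $[\min_{A_{ik}=1}D_{ik}-s,\ \max_{A_{ik}=1}D_{ik}+s]$. Let $\hat\delta$ be the smallest root in this interval. Then $|\hat\delta-\delta|\le4+s\le68$.

For each cluster, the terms of $\Psi(\delta)$ are martingale differences in $k$, bounded by $s$. Lemma 1(a) gives $E\Psi(\delta)^2\le s^2/\{(N'-1)L\}$. By Lemma 1(b), the event
$$
\{\Gamma\ge1/8,\ |\Psi(\delta)|<s/16\}
$$
fails with probability at most $4e^{-N'/8192}$.

For $0\le u\le s/2$, we have $\Psi(\delta+u)\le\Psi(\delta)-u\Gamma$ and $\Psi(\delta-u)\ge\Psi(\delta)+u\Gamma$. On the displayed event, every root is therefore within $8|\Psi(\delta)|$ of $\delta$. It follows that
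$$
E(\hat\delta-\delta)^2\le\frac{64^3}{(N'-1)L^3}+4\cdot68^2e^{-N'/8192}.
$$
Since $N'\ge N/8$ and $N\ge T-1$, this is at most $c/(N\log^3T)$ for an absolute constant $c$. ∎

### S5 Proof of Theorem 4

We use Gaussian rounding, as in the $\pi/2$ theorem of Nesterov (1998). Let $\phi(z)=\operatorname{sgn}(z)(|z|/\gamma_q)^{q-1}$. Then $\phi(Z)$ has mean zero and $L^p$ norm one, and $E\{Z\phi(Z)\}=\gamma_q$.

For any correlation matrix $\Sigma$, draw independent $Z_i\sim N(0,\Sigma)$ and put $e_{it}=\sigma\phi(Z_{it})$. This law belongs to $\mathcal P_p$. Each $\phi(Z_{it})-\gamma_qZ_{it}$ is uncorrelated with every coordinate of $Z_i$, so
$$
\operatorname{Cov}(e_i)\succeq\sigma^2\gamma_q^2\Sigma. \tag{19}
$$

*Part (a).* Take $\Sigma$ from (5). Write $\tilde\delta_W=\sum_iw_i^\top Y_i$. Then $\sum_iw_i=0$ and $\sum_iw_i^\top X_i=1$. By (5) and the Cauchy–Schwarz inequality,
$$
1=\Bigl\{\sum_iw_i^\top(X_i-\tfrac12\mathbf 1)\Bigr\}^2\le N\ell_T^2\sum_iw_i^\top\Sigma w_i .
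$$
With (19), this proves the bound conditionally on every assignment. ∎

Part (b) uses a matrix form of Hardy's inequality. Its proof adapts the device of Culiuc and Treil (2015), in which an estimate with a free parameter is followed by a polynomial inequality.

**Lemma 4.** *Let $H$ be a lower triangular $T\times T$ matrix. Let $H_t$ retain the entries in rows $t,\dots,T$ and columns $1,\dots,t$, with all others set to zero. If every $H_t$ has rank at most $m$ and norm at most one, then $\|H\|\le2m$.*

*Proof.* Fix a unit vector $z$. For $\alpha>0$, put
$$
J_t=\min_y\bigl\{\|H_t(z-y)\|^2+\|y\|^2/\alpha\bigr\}.
$$
The minimizer is supported on the first $t$ coordinates. Its residual $H_t(z-y)$ equals $(I+\alpha H_tH_t^\top)^{-1}H_tz$. Let $\zeta_t(\alpha)$ be the $t$th entry of this residual.

For $t<T$, extend the minimizer by setting $y_{t+1}=z_{t+1}$. The residual for $H_{t+1}$ is then the previous residual with its $t$th entry set to zero. Hence $J_{t+1}\le J_t-\zeta_t^2+z_{t+1}^2/\alpha$. Also $J_1\le z_1^2/\alpha$ and $\zeta_T^2\le J_T$. Summation gives $\sum_t\zeta_t(\alpha)^2\le1/\alpha$.

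By the singular value decomposition, $\zeta_t(\alpha)=\sum_{l=1}^mc_{tl}/(1+\alpha s_{tl}^2)$, where $0\le s_{tl}\le1$ and $\sum_lc_{tl}=(Hz)_t$. Define the polynomials
$$
Q_t(u)=\sum_lc_{tl}\prod_{l'\ne l}(1-u+us_{tl'}^2).
$$
They have degree at most $m-1$, and $Q(0)=Hz$. For $0<u<1$ and $\alpha=u/(1-u)$, we have $|Q_t(u)|\le|\zeta_t(\alpha)|/(1-u)$. Thus $\|Q(u)\|^2\le1/\{u(1-u)\}$.

Schur's inequality states that a real polynomial $P$ of degree at most $m-1$ satisfies
$$
\max_{[0,1]}|P|\le2m\max_{[0,1]}\sqrt{u(1-u)}\,|P(u)|
$$
(Borwein and Erdélyi, 1995, Section 5.1, after rescaling the interval). Apply it to the inner product of $Q$ with an arbitrary unit vector. ∎

*Part (b).* Let $\pi_r$ be the fraction of clusters crossing at $r$, with $\pi_1=0$. Let $A$ have columns $\sqrt{\pi_r}\,W(x_r-\bar x)$, $r=1,\dots,T$, so that $AA^\top=WCW$.

The block inversion formula shows that $W$ has order at most $k$. For $r\le t$, the vector $x_r-x_t$ is supported on periods before $t$. Writing $x_r-\bar x=(x_t-\bar x)+(x_r-x_t)$ shows that the block of $A$ with rows $t,\dots,T$ and columns $1,\dots,t$ has rank at most $k+1$.

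Let $\Theta$ be any diagonal matrix with $\Theta\succ AA^\top$, so that $\|\Theta^{-1/2}A\|\le1$. Lemma 4 applies to the lower triangular part of $\Theta^{-1/2}A$, with $m=k+1$. Therefore
$$
\operatorname{tr}(WC)=\sum_{t\ge r}\sqrt{\Theta_{tt}}\,(\Theta^{-1/2}A)_{tr}\sqrt{\pi_r}\le2(k+1)\sqrt{\operatorname{tr}\Theta}.
$$
By semidefinite programming duality, the infimum of $\operatorname{tr}\Theta$ equals the maximum of $\operatorname{tr}(WCW\Sigma)$ over correlation matrices $\Sigma$. Use a maximizing $\Sigma$ in (19), with $q=1$ and $\gamma_1^2=2/\pi$. The errors take the values $\pm\sigma$, and
$$
\operatorname{Var}(\tilde\delta_W)=\frac{\operatorname{tr}\{WCW\operatorname{Cov}(e_i)\}}{N\{\operatorname{tr}(WC)\}^2}\ge\frac{\sigma^2}{2\pi(k+1)^2N}.\qquad∎
$$
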